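\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,boxruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\title{Randomized Conjugate Gradients:\\ Relative Backward Stability under Unbiased Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

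\begin{document}
\maketitle

\textbf{Abstract.}
We study, in exact arithmetic, the conjugate gradient method (CG) for a positive definite matrix $A$ when its inner products are replaced by random estimates. Suppose that the estimates are conditionally unbiased, with sub-Gaussian relative errors of size $\epsilon$. Then, with probability $1-\delta$, the first $k$ steps have the same residual norms, and nearly the same energy errors, as exact CG on a matrix whose eigenvalues lie within \emph{relative} distance $\eta=O(\epsilon\sqrt{k\log(2k/\delta)})$ of those of $A$, provided $\eta\le 1/2$. Neither the dimension nor the condition number enters. If a factorization $A=B^tB$ is available and Gaussian sketches are redrawn at each step, a sampling size $O(k\eta^{-2}\log(2k/\delta))$ suffices. For this algorithm and small $\eta$, that size is optimal up to the logarithm. We also prove convergence of the fixed-sketch algorithm of Timsit, Grigori and Balabanov for distortions below $c/(k\sqrt{\mathrm{cond}(A)})$, and show that no short recurrence enforces the Gaussian sketched Petrov--Galerkin condition at every step.

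\section{Introduction}

Consider a linear system
\begin{equation}\label{eq:system}
Ax=b,
\end{equation}
where $A\in\R^{n\times n}$ is symmetric positive definite (SPD) with condition number $\kappa$. From a first guess $x_0$ with residual $r_0\neq0$, the conjugate gradient method~\cite{HS} minimizes the $A$-norm of the error over $x_0+\K_k$, where
\[
\K_k=\mathrm{Span}\{r_0,Ar_0,\dots,A^{k-1}r_0\}.
\]
It does so with a short recurrence, and it adapts to clusters and outliers in the spectrum without being told about them. All this adaptivity comes from two inner products per step.

Random sketching replaces an inner product $\ip uv$ by $\ip{\Omega u}{\Omega v}$, where $\Omega\in\R^{\ell\times n}$ is random and $\ell$ is called the sampling size. It has been applied to Galerkin projections~\cite{BN}, to the Arnoldi process and GMRES~\cite{BG,NT}, and to matrix functions~\cite{GS}. A sampling size proportional to $k$ makes sketched GMRES quasi-optimal. These methods use the whole Krylov basis, even when $A$ is symmetric, and so does the correction proposed in~\cite{GKSS}.

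Timsit, Grigori and Balabanov~\cite{TGB} examined whether CG itself can be randomized. Assuming that the entries above the superdiagonal of the sketched Hessenberg matrix are Gaussian, they found an obstruction to combining a short recurrence with the sketched Petrov--Galerkin condition. They then proposed to sketch the inner products of CG directly, and called the result arCG. In their experiments arCG follows CG on smooth spectra, but slows down or diverges on two distant clusters. They gave an a posteriori estimate and no convergence theorem. This leaves open whether a short recurrence driven by sketches can retain the spectral adaptivity of CG, with a sampling size that does not grow with $\kappa$.

We show that it can, after two changes to arCG. The sketches are redrawn at each step, and $\ip p{Ap}$ is either computed exactly or sketched as $\|Bp\|^2$, where $A=B^tB$. Such a factor is at hand for least squares problems, graph Laplacians and many finite element matrices. Let $\eta,\delta\in(0,\frac12]$, and use Gaussian sketches with
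\begin{equation}\label{eq:size}
\ell\ge C\,k\,\eta^{-2}\log(2k/\delta).
\end{equation}
Then, with probability at least $1-\delta$, the residual norms of the first $k$ steps are those of exact CG on a matrix with spectrum in
\[
\Lambda_\eta(A)=\bigcup_{\lambda\in\Lambda(A)}[(1-\eta)\lambda,(1+\eta)\lambda],
\]
and for every $j\le k$,
\begin{equation}\label{eq:minimax}
\|x-x_j\|_A\le\sqrt{\frac{1+\eta}{1-\eta}}\;\min_{\substack{\deg f\le j\\ f(0)=1}}\;\max_{\lambda\in\Lambda_\eta(A)}|f(\lambda)|\;\|x-x_0\|_A .
\end{equation}
For small $\eta$, the factor $k\eta^{-2}$ in~\eqref{eq:size} cannot be improved for this algorithm. If $\ip p{Ap}$ is sketched as in arCG, still with redrawn sketches, the same conclusion holds with an extra factor $\kappa$ in~\eqref{eq:size}, and a sampling size of order $\kappa$ is then necessary.

These statements follow from a backward stability theorem for CG under arbitrary relative perturbations, Theorem~\ref{thm:main}. Its closest predecessor is the theorem of Greenbaum~\cite{Gre}, according to which a slightly perturbed Lanczos recurrence is exact for a larger matrix with eigenvalues near those of $A$. Paige~\cite{Pai} gave an augmented backward error result, and Chen~\cite{Che} recently obtained a backward model close to a direct sum of copies of $A$; see also~\cite{MMS,CT}. These analyses accumulate errors in the worst case and measure them against $\|A\|$. To locate the smallest eigenvalue they therefore need local errors below $1/\kappa$, whereas a sketch has errors of order $\ell^{-1/2}$. Inexact products and preconditioners are treated in~\cite{GY,Not,GSTT,BCM,Sin}.

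Theorem~\ref{thm:main} has two features that we have not found in this literature. First, the eigenvalues move by a relative amount that is independent of $\kappa$. Second, $k$ unbiased errors of size $\epsilon$ move them by about $\epsilon\sqrt k$, although worst-case errors can move them by $\epsilon k$. The square root is familiar from probabilistic rounding error analysis~\cite{CHM}. The difficulty here is that every error changes all later coefficients of a nonlinear iteration. We overcome it with a rational function that exact CG steps conserve from \emph{any} pair of starting vectors, and whose increments are, to first order, martingale differences.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states and proves the backward stability theorem. Section~\ref{sec:short} gives an unconditional storage lower bound for the Gaussian sketched Petrov--Galerkin condition, and then applies the theorem to sketched CG. Section~\ref{sec:examples} contains exact calculations that show what can and cannot be improved.

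\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Arithmetic is exact throughout. The letters $c,C$ denote positive absolute constants, which may change between occurrences and which we do not optimize. As in~\cite{TGB}, a breve marks quantities that belong to an unperturbed algorithm. The spectrum of $A$ is $\Lambda(A)$, and $\|X\|_{L^q}=(\E|X|^q)^{1/q}$. For $\zeta$ in the open upper half-plane $\C_+$ we write
\[
K=K(\zeta)=|\zeta|/\im\zeta\ \ge 1 .
\]

A \emph{Weyl function of mass} $a\ge0$ is a function $M(\zeta)=\int(t-\zeta)^{-1}d\mu(t)$, where $\mu$ is an even, compactly supported, positive measure on $\R$ of mass $a$. We use two classical facts~\cite{Akh,Tes}.
\begin{itemize}
\item An analytic map $M:\C_+\to\C_+$ is a Weyl function of mass $a$ if $M(-\bar\zeta)=-\overline{M(\zeta)}$ and $M$ has a convergent expansion $-a/\zeta+O(\zeta^{-2})$ at infinity with real coefficients.
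\item The measure $\mu$ vanishes on every open interval across which $M$ extends analytically with real values.
\end{itemize}
Every Weyl function satisfies
\begin{equation}\label{eq:sector}
|M(\zeta)|\le K\im M(\zeta),\qquad\zeta\in\C_+ .
\end{equation}
Indeed, $M(\zeta)=\int(t^2/\zeta-\zeta)^{-1}d\mu(t)$ because $\mu$ is even. Both $t^2/\zeta$ and $-\zeta$ lie in the convex cone $\{|w|\le-K\im w\}$, and inversion maps this cone to the convex cone $\{|w|\le K\im w\}$.

\subsection{Standard conjugate gradients}

If the search directions are divided by the squared residual norms, CG reads
\begin{equation}\label{eq:cg}
\breve s_j=\breve s_{j-1}+\frac{\breve r_j}{\|\breve r_j\|^2},\qquad
\breve x_{j+1}=\breve x_j+\frac{\breve s_j}{\|\breve s_j\|_A^2},\qquad
\breve r_{j+1}=b-A\breve x_{j+1},
\end{equation}
with $\breve s_{-1}=0$. For every polynomial $f$ with $\deg f\le j$ and $f(0)=1$, it reduces the $A$-norm of the error in $j$ steps to at most $\max_{\Lambda(A)}|f|$ times its initial value.

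The recurrence also makes sense when $A$ is multiplication by $\lambda$ on $L^2(\mu)$ and $r_0=1$, for a positive measure $\mu$ with compact support in $(0,\infty)$. A matrix problem corresponds to the spectral measure of $r_0$. The residual norms and energy errors up to step $k$ depend only on the moments of $\mu$ of orders $-1,\dots,2k$. Carath\'eodory's theorem in $\R^{2k+2}$ gives the following reduction.

\begin{lemma}\label{lem:moments}
There is a positive measure with at most $2k+2$ atoms, all in the support of $\mu$, that has the same moments of orders $-1,\dots,2k$ as $\mu$.
\end{lemma}

\subsection{Random sketching}

A matrix $\Omega\in\R^{\ell\times n}$ is an \emph{$\epsilon$-embedding} of a subspace if $|\ip{\Omega u}{\Omega v}-\ip uv|\le\epsilon\|u\|\|v\|$ for all $u,v$ in that subspace. A \emph{Gaussian sketch} has independent centered normal entries of variance $1/\ell$.

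\begin{definition}\label{def:estimate}
Let $a>0$ be measurable with respect to a $\sigma$-field $\F$. The random number $(1+X)a$ is an \emph{unbiased $\epsilon$-estimate} of $a$ given $\F$ if
\[
\E[X\mid\F]=0,\qquad\E[X^2\mid\F]\le\epsilon^2,\qquad
\Prob(|X|>t\mid\F)\le2e^{-t^2/\epsilon^2}\quad(0<t\le\tfrac12).
\]
\end{definition}

Let $u,v$ be $\F$-measurable with $\ip uv>0$, and let $\Omega$ be a Gaussian sketch independent of $\F$. Then $\ip{\Omega u}{\Omega v}$ is an average of $\ell$ independent sub-exponential variables. By Bernstein's inequality~\cite[Section 2.8]{Ver}, it is an unbiased $\epsilon$-estimate of $\ip uv$ with
\begin{equation}\label{eq:gauss}
\epsilon=\frac C{\sqrt\ell}\,\frac{\|u\|\|v\|}{\ip uv}.
\end{equation}
The last ratio equals $1$ if $v=u$. It is at most $\sqrt\kappa$ if $v=Au$, because $\|Au\|^2\le\lambda_{\max}\ip u{Au}$ and $\|u\|^2\le\ip u{Au}/\lambda_{\min}$.

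\section{Randomly perturbed conjugate gradient methods}\label{sec:main}

We first define the class of iterations to be analyzed and the property that we want them to have.

\begin{definition}\label{def:run}
A \emph{perturbed CG run} with relative errors $e_0,\dots,e_{2k-1}\in\R^n$ is given by $s_{-1}=0$ and, for $0\le j<k$,
\begin{equation}\label{eq:pcg}
s_j=s_{j-1}+\frac{r_j+\|r_j\|\,e_{2j}}{\|r_j\|^2},\qquad
x_{j+1}=x_j+\frac{s_j+\|s_j\|_A\,A^{-1/2}e_{2j+1}}{\|s_j\|_A^2},
\end{equation}
where $r_j=b-Ax_j$. The run \emph{terminates} if some $r_j=0$, and all later iterates are then set to $x$. It \emph{breaks down} if some $s_j=0$ with $j\ge0$. In both cases the unused errors are set to zero.
\end{definition}

\begin{definition}\label{def:exact}
The run is \emph{$\eta$-exact} if it does not break down and there is an SPD system $\breve A\breve x=\breve b$ with $\Lambda(\breve A)\subset\Lambda_\eta(A)$ on which exact CG satisfies, for $0\le j\le k$,
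\[
\|r_j\|=\|\breve r_j\|,\qquad
(1-\eta)\|\breve x-\breve x_j\|_{\breve A}^2\le\|x-x_j\|_A^2\le(1+\eta)\|\breve x-\breve x_j\|_{\breve A}^2 .
\]
\end{definition}

An $\eta$-exact run satisfies~\eqref{eq:minimax}, by the polynomial bound for exact CG on $\breve A$.

\subsection{Backward stability conditions}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let $A\in\R^{n\times n}$ be SPD, let $k\ge1$, and let $\eta,\delta\in(0,\frac12]$.
\begin{enumerate}
\item[(a)] If $\sum_m\|e_m\|\le c_0\eta$, then the run~\eqref{eq:pcg} is $\eta$-exact.
\item[(b)] Let $(\F_m)$ be a filtration such that $e_m$ is $\F_{m+1}$-measurable and
\[
\|\E[e_m\mid\F_m]\|\le\beta,\qquad\E\big[\exp(\|e_m\|^2/\epsilon^2)\mid\F_m\big]\le2 .
\]
If $k\beta+\epsilon\sqrt{k\log(2n/\delta)}\le c_0\eta$, then the run is $\eta$-exact with probability at least $1-\delta$.
\end{enumerate}
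\end{theorem}

We treat both cases together. In case (a), put $q=\infty$ and $\tau=\sum_m\|e_m\|$, which we may assume positive. In case (b), put
\[
q=\lceil\log(2n/\delta)\rceil,\qquad\tau=k\beta+\epsilon\sqrt{kq}.
\]
In both cases $\tau\le2c_0\eta$ and $n^{1/q}\le e$.

As in~\cite{Gre}, the nearby problem comes from a continuation of the computed recurrence. Our continuation is described by an algebraic function of the last two vectors. The matrix $L$ used to define it is a Lax matrix of the kind known from the Neumann system and its discretizations~\cite{Mum,MV}, and the use of Weyl functions and Wronskians is standard for Jacobi operators~\cite{Tes}. We work with a matrix with zero diagonal blocks, as is done in relative perturbation theory for bidiagonal matrices~\cite{DK}.

\subsection{A conserved function}

On $\R^n\oplus\R^n$ define
\[
H=\begin{pmatrix}0&A^{1/2}\\A^{1/2}&0\end{pmatrix},\qquad
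y_{2j}=(-1)^j\begin{pmatrix}r_j\\0\end{pmatrix},\qquad
y_{2j+1}=(-1)^j\begin{pmatrix}0\\A^{1/2}s_j\end{pmatrix},
\]
and $\nu_m=\|y_m\|^2$. Identify $e_m$ with a vector in the half that contains $y_m$, with the same sign factor as $y_m$. Both updates in~\eqref{eq:pcg} then take the form
\begin{equation}\label{eq:rec}
y_{m+1}=y^\circ_{m+1}+\frac{He_m}{\|y_m\|},\qquad
y^\circ_{m+1}=\frac{Hy_m}{\nu_m}-y_{m-1},\qquad y_{-1}=0 .
\end{equation}

Let $R=(H-\zeta)^{-1}$, and let $F(u,v)=u^tRv$, a symmetric bilinear form on $\C^{2n}$. A \emph{pair} $(y,y')$ consists of two real vectors, not both zero, that lie in different halves. To a pair we attach
\[
N=\begin{pmatrix}2F(y,y)&2F(y,y')-1\\2F(y,y')-1&2F(y',y')\end{pmatrix},\quad
L=\begin{pmatrix}-N_{12}&N_{11}\\-N_{22}&N_{12}\end{pmatrix},\quad
D=-\det N .
\]
Note that $L^2=DI$. Since $\im(w^*Rw)=\im\zeta\,\|Rw\|^2$, we have
\begin{equation}\label{eq:imN}
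\im(z^*Nz)=2\im\zeta\,\|R(z_1y+z_2y')\|^2,\qquad z\in\C^2 .
\end{equation}

\begin{lemma}\label{lem:lax}
Let $(y,y')$ be a pair with $\nu=\|y'\|^2>0$. Put $y''=Hy'/\nu-y$ and
\[
T=\begin{pmatrix}0&1\\-1&\zeta/\nu\end{pmatrix}.
\]
Then $L(y',y'')=T\,L(y,y')\,T^{-1}$. In particular, $D(y',y'')=D(y,y')$.
\end{lemma}

\begin{proof}
Write $y''=w+(H-\zeta)y'/\nu$ with $w=(\zeta/\nu)y'-y$. Since $y^ty'=0$ and $y'^tHy'=0$,
\[
F(y',y'')=F(y',w)+1,\qquad F(y'',y'')=F(w,w)+\zeta/\nu .
\]
These identities say that $N(y',y'')=T\,N(y,y')\,T^t$. Now $L=NJ$ with $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and $T^tJ=JT^{-1}$ because $\det T=1$.
\end{proof}

The initial pair $(0,y_0)$ has $D=1$, so $D=1$ along exact CG. The next lemma holds for every pair, however far $D$ is from $1$.

\begin{lemma}\label{lem:weyl}
Let $(y,y')$ be a pair. On $\C_+$, the function $D$ has an analytic square root $\omega$ with $\re\omega>0$. The eigenspace of $L$ for the eigenvalue $\omega$ is spanned by $(1,-M)^t$, where $M$ is a Weyl function of mass $\|y'\|^2$. Moreover,
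\begin{equation}\label{eq:weyl}
(\omega-N_{12})M=N_{22},\qquad
\|R(My+y')\|^2=\frac{\re\omega\,\im M}{\im\zeta},\qquad
|N_{12}|\le3K|\omega| .
\end{equation}
\end{lemma}

\begin{proof}
If $y=0$ or $y'=0$, all claims hold with $\omega=1$ and $M=F(y',y')$. Otherwise, consider
\[
Q(X)=N_{11}X^2+2N_{12}X+N_{22}.
\]
By~\eqref{eq:imN}, $N_{11}\ne0$ and $\im Q(X)>0$ for real $X$. The argument of $Q$ therefore changes by at most $\pi$ along the real line. Each root contributes $\pm\pi$, according to the sign of its imaginary part. Hence $Q$ has one root $M$ in the upper half-plane and one root $M_-$ in the lower half-plane, and $M$ is analytic in $\zeta$.

Put $\omega=-(N_{11}M+N_{12})$. Then $\omega^2=D$ and $N(M,1)^t=(-\omega,\omega M)^t$. This gives $L(1,-M)^t=\omega(1,-M)^t$ and the first identity in~\eqref{eq:weyl}. With $z=(M,1)^t$ in~\eqref{eq:imN} it gives the second, which shows that $\re\omega>0$.

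The formula $R=(H+\zeta)(H^2-\zeta^2)^{-1}$ shows that $N_{11}$ and $N_{22}$ are odd in $\zeta$ and that $N_{12}$ is even. Hence $M(-\bar\zeta)=-\overline{M(\zeta)}$. At infinity, $N_{12}\to-1$ and $\omega\to1$, so
\[
M=\frac{N_{22}}{\omega-N_{12}}=-\frac{\|y'\|^2}{\zeta}+O(\zeta^{-2}),
\]
with real coefficients. Thus $M$ is a Weyl function of mass $\|y'\|^2$.

Finally, $2|\omega|/|N_{11}|=|M-M_-|\ge\im M$. By~\eqref{eq:sector}, $|N_{11}M|\le2K|\omega|$, and so $|N_{12}|\le|\omega|+|N_{11}M|\le3K|\omega|$.
\end{proof}

We now measure the effect of one error. The bounds depend on $\zeta$ only through its argument, and not at all on the scale of $H$. This is why the condition number does not appear in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:step}
Let $(y,y')$ be a pair with $y\ne0$, let $e$ lie in the half of $y$, and put $h=He/\|y\|$. Mark the quantities of the pair $(y,y'+h)$ by a superscript $+$. Let $\zeta\in\C_+$.
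\begin{enumerate}
\item[(i)] $D^+-D=l(e)+o$, where $l$ is linear, $|l(e)|\le16K|\omega|\|e\|$ and $|o|\le24K^2\|e\|^2$.
\item[(ii)] Suppose that $|D-1|\le\frac12$ and $\im P\ge\im\zeta/\|y\|^2$. Put $\varphi=(1,P)^t$, $\psi=(1,-M)^t$ and $\psi^+=(\omega^++L^+)\psi/(2\omega)$. Then
\[
\frac{\det[\psi^+,\varphi]}{\det[\psi,\varphi]}=1+l'(e)+o',
\]
where $l'$ is linear, $|l'(e)|\le CK\|e\|$ and $|o'|\le CK^2\|e\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $RH=I+\zeta R$, $y'^te=0$ and $e^tHe=0$. Hence, for $w=z_1y+z_2y'$,
\begin{equation}\label{eq:Fwh}
|F(w,h)|\le\Big(|z_1|+\frac{|\zeta|\,\|Rw\|}{\|y\|}\Big)\|e\|,
\end{equation}
and $F(h,h)=(\zeta\|e\|^2+\zeta^2e^tRe)/\|y\|^2$. Since $\|R\|\le1/\im\zeta$,
\begin{equation}\label{eq:small}
|F(y,h)|\le2K\|e\|,\qquad
|F(h,h)|\le\frac{2K|\zeta|\|e\|^2}{\|y\|^2},\qquad
|F(y,y)|\le\frac{\|y\|^2}{\im\zeta}.
\end{equation}
The perturbation leaves $N_{11}$ unchanged, adds $2F(y,h)$ to $N_{12}$, and adds $4F(y',h)+2F(h,h)$ to $N_{22}$.

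(i) With $w=N_{12}y-N_{11}y'$, this gives
\[
D^+-D=4F(w,h)+4F(y,h)^2-4F(y,y)F(h,h).
\]
By~\eqref{eq:small}, the last two terms together are at most $24K^2\|e\|^2$ in modulus. For $z=(N_{12},-N_{11})^t$ we have $Nz=(0,D)^t$. So~\eqref{eq:imN} yields
\[
\|Rw\|^2\le\frac{|N_{11}||D|}{2\im\zeta}\le\frac{|\omega|^2\|y\|^2}{(\im\zeta)^2}.
\]
By~\eqref{eq:Fwh} and~\eqref{eq:weyl}, $|F(w,h)|\le4K|\omega|\|e\|$.

(ii) We have $(\omega^++L^+)\psi=(\omega^++\omega)\psi+(L^+-L)\psi$ and $\det[\psi,\varphi]=P+M$. Expanding the determinant gives
\begin{equation}\label{eq:ratio}
\frac{\det[\psi^+,\varphi]}{\det[\psi,\varphi]}
=1+\frac1{2\omega}\Big(\omega^+-\omega-2F(y,h)+\frac{4F(My+y',h)+2F(h,h)}{P+M}\Big).
\end{equation}
Here $|\omega-1|\le0.3$, and
\[
|P+M|\ge\im M+\frac{\im\zeta}{\|y\|^2}\ge\frac{2\sqrt{\im M\,\im\zeta}}{\|y\|}.
\]
Together with~\eqref{eq:sector} and~\eqref{eq:weyl}--\eqref{eq:small}, this gives
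\[
\frac{|F(My+y',h)|}{|P+M|}\le\Big(K+\frac K2\sqrt{|\omega|}\Big)\|e\|,\qquad
\frac{|F(h,h)|}{|P+M|}\le2K^2\|e\|^2 .
\]
It remains to treat
\[
\omega^+-\omega=\frac{D^+-D}{2\omega}-\frac{(\omega^+-\omega)^2}{2\omega}.
\]
The first term is covered by (i). Since $\re\omega^+>0$, we have $|\omega^++\omega|\ge0.7$, and hence $|\omega^+-\omega|\le5|\omega^++\omega|$. Therefore
\[
|\omega^+-\omega|^2\le5\min\big(|D^+-D|,\,|D^+-D|^2\big).
\]
By (i), this is at most $CK^2\|e\|^2$, whether or not $K\|e\|\le1$.
\end{proof}

\subsection{Accumulation of the errors}

\begin{lemma}\label{lem:acc}
Let $Z_0=0$ and $Z_{m+1}-Z_m=l_m(e_m)+o_m$ for $m<2k$, where $l_m$ is linear with complex values and, for some $\Gamma>0$,
\[
|l_m(e)|\le\Gamma(1+|Z_m|)\|e\|,\qquad|o_m|\le\Gamma^2(1+|Z_m|)\|e_m\|^2 .
\]
In case (b), assume that $Z_m$ and $l_m$ are $\F_m$-measurable. Then
\[
\big\|\max_m|Z_m|\big\|_{L^q}\le C\,\Gamma\tau\exp(C\Gamma^2\tau^2).
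\]
\end{lemma}

\begin{proof}
Put $\alpha=\min(1,8\Gamma\tau)$, $\Gamma'=2\Gamma/\alpha$, $V_m=(\alpha^2+|Z_m|^2)^{1/2}$ and $u=\Gamma'\|e_m\|$. Then $\Gamma'\tau=\max(\frac14,2\Gamma\tau)$. Since $1+|Z_m|\le2V_m/\alpha$, we have $|l_m(e_m)|\le V_mu$ and $|o_m|\le V_mu^2$. Thus
\[
V_{m+1}\le V_m(1+u+u^2)\le V_me^{2u}.
\]
In case (a) this gives $V_m\le\alpha e^{2\Gamma'\tau}$, which proves the claim.

In case (b), let $v=\re(\overline{Z_m}\,l_m(e_m))/V_m^2$. Then $|v|\le u$, $\E[v\mid\F_m]\le\Gamma'\beta$, and
\[
(V_{m+1}/V_m)^2\le1+2v+2u^2+(u+u^2)^2 .
\]
The right side equals $(1+u+u^2)^2$ when $v=u$. Raise it to the power $q$, keep the terms $1+2qv$, and replace $v$ by $u$ in all other terms. The Taylor coefficients of $e^{2u}$ dominate those of $1+u+u^2$, so
\[
(V_{m+1}/V_m)^{2q}\le1+2qv+(e^{4qu}-1-4qu).
\]
For $t,a\ge0$ we have
\[
e^{ta}-1-ta\le\tfrac12t^2a^2e^{ta}\le\tfrac12t^2\epsilon^2e^{t^2\epsilon^2/2}e^{a^2/\epsilon^2}\le\tfrac12(e^{t^2\epsilon^2}-1)\,e^{a^2/\epsilon^2}.
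\]
Taking $t=4q\Gamma'$ and $a=\|e_m\|$, we obtain
\[
\E[(V_{m+1}/V_m)^{2q}\mid\F_m]\le g:=\exp(2q\Gamma'\beta+16q^2\Gamma'^2\epsilon^2).
\]
So $g^{-m}V_m^{2q}$ is a nonnegative supermartingale. The maximal inequality gives $\Prob(\max_mV_m^q\ge t\alpha^qg^k)\le t^{-2}$, and therefore $\E\max_mV_m^q\le2\alpha^qg^k$. Hence
\[
\big\|\max_mV_m\big\|_{L^q}\le2\alpha\exp(2\Gamma'\tau+16\Gamma'^2\tau^2).\qedhere
\]
\end{proof}

We will use Lemma~\ref{lem:acc} with $\Gamma=CK$, so its bound blows up near the real axis. Analyticity removes this blow-up away from the spectrum, by a Phragm\'en--Lindel\"of argument in the spirit of Levinson's theorem~\cite{Lev}. Define
\[
U_\eta=\{\zeta\in\C\cup\{\infty\}:\ |\zeta-t|>\eta|t|\ \text{ for all }t\in\Lambda(H)\}.
\]

\begin{lemma}\label{lem:cont}
Let $0<\eta\le\frac12$ and $0<a\le\eta/50$. Let $g$ be a random analytic function on $U_{\eta/2}$ with values in $\C^d$, and let $|\cdot|$ be the maximum norm. Suppose that $|g(\bar\zeta)|=|g(\zeta)|$, and that $\|g(\zeta)\|_{L^q}\le aKe^{a^2K^2}$ for all $\zeta\in\C_+\cap U_{\eta/2}$. Then
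\[
\big\|\sup_{U_\eta}|g|\big\|_{L^q}\le Cn^{1/q}a/\eta .
\]
\end{lemma}

\begin{proof}
Fix $\zeta_0\in\partial U_\eta$ and put $\varrho=\eta|\zeta_0|/8$. For $t\in\Lambda(H)$ we have $|\zeta_0|\le(1+1/\eta)|\zeta_0-t|$, so $2\varrho<|\zeta_0-t|/2$. The disc of radius $2\varrho$ around $\zeta_0$ thus lies in $U_{\eta/2}$. We claim that
\begin{equation}\label{eq:point}
\|g(\zeta)\|_{L^q}\le Ca/\eta\qquad\text{if }|\zeta-\zeta_0|\le\varrho/2 .
\end{equation}
If $|\im\zeta|\ge\varrho/4$, this follows from $|\zeta|/|\im\zeta|\le64/\eta$.

Otherwise, let $\Diamond$ be the closed rhombus with vertices $\pm1$ and $\pm i\tan(\pi/8)$. For $w\in\Diamond$, the point $\zeta(w)=\re\zeta+\varrho w$ lies in the disc above. Put $d(w)=\min(|1-w|,|1+w|)$ and
\[
G(w)=(1-w^2)\exp\big(-2(1-w)^{-2}-2(1+w)^{-2}\big).
\]
On $\Diamond$ we have $|\arg(1\pm w)|\le\pi/8$, so $|G(w)|\le2d(w)e^{-1/d(w)^2}$. On $\partial\Diamond$ we have $|\im w|=d(w)\sin(\pi/8)$, so
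\[
\frac{|\zeta(w)|}{|\im\zeta(w)|}\le\frac{42}{\eta\,d(w)}.
\]
Consequently $\|G(w)g(\zeta(w))\|_{L^q}\le84a/\eta$ on $\partial\Diamond$.

For finite $q$, the function $|G(w)g(\zeta(w))|^q$ is continuous on $\Diamond$ and subharmonic inside. Bound its value at $w_0=i\im\zeta/\varrho$ by its average against harmonic measure, and take expectations. For $q=\infty$, use the maximum principle. Since $\zeta(w_0)=\zeta$ and $|G(w_0)|\ge e^{-4}$, we obtain~\eqref{eq:point}.

For finite $q$, the supremum of $|g|^q$ on the disc of radius $\varrho/4$ around $\zeta_0$ is at most four times its average on the disc of radius $\varrho/2$. The set $\partial U_\eta$ lies on at most $2n$ circles $|\zeta-t|=\eta|t|$, and $\varrho/4\ge\eta|t|/64$ on such a circle. So $Cn$ of the smaller discs cover $\partial U_\eta$. Summing over them bounds the supremum on $\partial U_\eta$; for $q=\infty$ this bound is~\eqref{eq:point} itself. The maximum principle extends it to $U_\eta$.
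\end{proof}

\subsection{Construction of the nearby problem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m_*$ be the first index $m\ge0$ with $y_m=0$, or $2k$ if there is none. For $m\le m_*$, let $L_m,D_m,\omega_m,M_m$ belong to the pair $(y_{m-1},y_m)$. For $m<m_*$, let $T_m$ be the matrix of Lemma~\ref{lem:lax} with $\nu=\nu_m$. All sequences are kept constant after $m_*$.

We will use four bounds of the form $|X|\le4e\|X\|_{L^q}$. In case (a) they always hold. In case (b), each fails with probability at most $(4e)^{-q}\le\delta/4$, by Markov's inequality. We take $c_0$ small enough at each step.

\emph{Step 1: $D_m$ stays close to $1$.}
Each $D_m$ is a real rational function with poles in $\Lambda(H)$, and $D_m(\infty)=1$. By Lemmas~\ref{lem:lax} and~\ref{lem:step}(i), and since $|\omega_m|\le1+|D_m-1|$, Lemma~\ref{lem:acc} applies to $Z_m=D_m(\zeta)-1$ with $\Gamma=16K$. Apply Lemma~\ref{lem:cont} to $g=(D_m-1)_{m\le2k}$, with $a=C\tau$ and with $\eta/8$ in place of $\eta$. It shows that the event
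\[
\G=\{\,|D_m-1|\le\tfrac12\text{ on }U_{\eta/8}\text{ for all }m\,\}
\]
fails with probability at most $\delta/4$. On $\G$, each $\omega_m$ extends to $U_{\eta/8}$ as the principal square root of $D_m$.

\emph{Step 2: a Wronskian has no zeros.}
Put $\varphi_0=(0,1)^t$, $\psi_0=(1,-M_0)^t$, and
\[
\varphi_{m+1}=T_m\varphi_m,\qquad
\psi_{m+1}=\frac{(\omega_{m+1}+L_{m+1})T_m\psi_m}{2\omega_m},\qquad
W_m=\det[\psi_m,\varphi_m].
\]
Then $W_0=1$, and $L_m\psi_m=\omega_m\psi_m$ because $L_m^2=\omega_m^2I$. By Lemmas~\ref{lem:lax} and~\ref{lem:weyl}, $T_m\psi_m$ is a multiple of $(1,-M)^t$, where $M$ belongs to the pair $(y_m,y^\circ_{m+1})$.

The vector $\varphi_{m+1}$ is a multiple of $(1,P_{m+1})^t$, where $P_1=\zeta/\nu_0$ and $P_{m+1}=\zeta/\nu_m-1/P_m$. By induction, $\im P_{m+1}\ge\im\zeta/\nu_m$. Since $\det[T_m\psi_m,\varphi_{m+1}]=W_m$, Lemma~\ref{lem:step}(ii) gives
\begin{equation}\label{eq:W}
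W_{m+1}=W_m\big(1+l'_m(e_m)+o'_m\big)
\end{equation}
at every $\zeta\in\C_+$ with $|D_m(\zeta)-1|\le\frac12$.

Stop the sequence at the first $m$ for which $\sup_{U_{\eta/8}}|D_m-1|>\frac12$. For $\zeta\in\C_+\cap U_{\eta/8}$, Lemma~\ref{lem:acc} applies to the stopped sequence $W_m(\zeta)-1$ with $\Gamma=CK$.

Let $g=W_{m_*}-1$ on $\G$, and $g=0$ otherwise. Then $|g|$ is dominated by the maximum of the stopped sequence. The function $g$ is analytic at the finite points of $U_{\eta/8}$ and commutes with complex conjugation. It is meromorphic at infinity, and it has no pole there because~\eqref{eq:W} bounds it on the imaginary axis, where $K=1$. Lemma~\ref{lem:cont}, with $\eta/4$ in place of $\eta$, now shows that
\begin{equation}\label{eq:Wgood}
|W_{m_*}-1|\le\tfrac12\quad\text{on }U_{\eta/4},
\end{equation}
outside a further event of probability $\delta/4$.

\emph{Step 3: the nearby problem.}
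Define $\breve M_{m_*}=M_{m_*}$ and, going backwards,
\begin{equation}\label{eq:cf}
\breve M_m=-\frac1{\zeta/\nu_m+\breve M_{m+1}} .
\end{equation}
By induction, $\breve M_m$ is a Weyl function of mass $\nu_m$. Relation~\eqref{eq:cf} says that $T_m(1,-\breve M_m)^t$ is a multiple of $(1,-\breve M_{m+1})^t$. Hence
\[
\tilde\psi=T_0^{-1}\cdots T_{m_*-1}^{-1}\psi_{m_*}
\]
is a multiple of $(1,-\breve M_0)^t$. Its first entry is $\det[\tilde\psi,\varphi_0]=W_{m_*}$, so $\breve M_0=-\tilde\psi_2/W_{m_*}$. By~\eqref{eq:Wgood}, $\breve M_0$ extends analytically, with real values, across $\R\cap U_{\eta/4}$. Its measure therefore vanishes there.

Let $\breve\mu$ be the image of this measure under $t\mapsto t^2$. Since $\Lambda(H)=\{\pm\sqrt\lambda:\lambda\in\Lambda(A)\}$, the measure $\breve\mu$ is supported in $\Lambda_\eta(A)$.

Run exact CG on $L^2(\breve\mu)$ with $\breve r_0=1$. Lemmas~\ref{lem:lax} and~\ref{lem:weyl} hold there with the same proofs. The initial pair has the Weyl function $\int\zeta(\lambda-\zeta^2)^{-1}d\breve\mu=\breve M_0$. Suppose that the $m$-th pair has the Weyl function $\breve M_m$. Comparing masses gives $\|\breve y_m\|^2=\nu_m$. If $m<m_*$, Lemma~\ref{lem:lax} and~\eqref{eq:cf} then show that the next pair has the Weyl function $\breve M_{m+1}$. Thus
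\begin{equation}\label{eq:same}
\|\breve y_m\|=\|y_m\|\qquad(0\le m\le m_*),
\end{equation}
and the last pairs of the two runs have the same Weyl function. In particular, the residual norms agree.

\emph{Step 4: the energy errors.}
Put $\theta_{2j}=1+2\ip{r_j}{s_{j-1}}$ and $\theta_{2j+1}=2\ip{r_j}{s_j}-1$. Then $\theta_0=1$, and by~\eqref{eq:pcg},
\[
\theta_{m+1}-\theta_m=2(-1)^m\ip{y_m}{e_m}/\|y_m\| .
\]
Lemma~\ref{lem:acc} with $\Gamma=2$ gives $\|\max_m|\theta_m-1|\|_{L^q}\le C\tau$. In case (b), $\E\|e_m\|^{2q}\le2\,q!\,\epsilon^{2q}$, so Minkowski's inequality gives $\|\sum_m\|e_m\|^2\|_{L^q}\le4\tau^2$. In case (a) this bound is immediate. Outside two more events of probability $\delta/4$, we therefore have
\begin{equation}\label{eq:theta}
\max_m|\theta_m-1|\le C\tau\le\tfrac12,\qquad\sum_m\|e_m\|^2\le C\tau^2 .
\end{equation}
A breakdown would give $\theta_{2j+1}=-1$. So there is none, and $m_*=2k'$ with $k'\le k$. If $k'<k$, both runs terminate at step $k'$, by~\eqref{eq:same}.

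Let $E_j=\|x-x_j\|_A^2$, and let $\breve E_j$ be its counterpart for the exact run. For the last pair, as $\zeta\to0$,
\[
N_{12}\to-\theta_{m_*},\qquad\omega\to\theta_{m_*},\qquad N_{22}=2\zeta E_{k'}+O(\zeta^3).
\]
By~\eqref{eq:weyl}, $M_{m_*}(\zeta)/\zeta\to E_{k'}/\theta_{m_*}$. The exact run has the same last Weyl function, and all its $\theta_m$ equal $1$. Hence $\breve E_{k'}=E_{k'}/\theta_{m_*}$.

Next, $E_j-E_{j+1}=2\ip{r_j}{x_{j+1}-x_j}-\|x_{j+1}-x_j\|_A^2$. Put $\sigma_j=\nu_{2j+1}$. By~\eqref{eq:pcg}, \eqref{eq:same} and~\eqref{eq:theta},
\[
\breve E_j-\breve E_{j+1}=\frac1{\sigma_j},\qquad
\Big|E_j-E_{j+1}-\frac1{\sigma_j}\Big|\le\frac{C\tau}{\sigma_j}+2\|e_{2j+1}\|\sqrt{\frac{E_j}{\sigma_j}} .
\]
Sum from $j$ to $k'-1$ and apply the Cauchy--Schwarz inequality. With $E_j^*=\max_{j\le i\le k'}E_i$, we get
\[
|E_j-\breve E_j|\le C\tau\breve E_j+C\tau\big(E_j^*\breve E_j\big)^{1/2}.
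\]
Both $\breve E_j$ and $E_j^*$ are nonincreasing, so $E_j^*\le(1+C\tau)\breve E_j+C\tau(E_j^*\breve E_j)^{1/2}$. This gives $E_j^*\le4\breve E_j$, and then $|E_j-\breve E_j|\le C\tau\breve E_j\le\eta\breve E_j$.

Finally, Lemma~\ref{lem:moments} replaces $\breve\mu$ by a measure with at most $2k+2$ atoms, that is, by a diagonal matrix $\breve A$.
\end{proof}

\section{Short recurrences and randomization}\label{sec:short}

\subsection{Cost of the sketched Petrov--Galerkin condition}

The randomized orthogonal projection method (ROPM) of~\cite{TGB} selects $x_j\in x_0+\K_j$ such that $\Omega r_j\perp\Omega\K_j$. We show that a short recurrence cannot produce these iterates. No hypothesis on the sketched Hessenberg matrix is needed.

A \emph{scheme with $d$ vectors and $t$ products} starts with $r_0$ in memory. At each of $t$ stages, it applies $A$ to a linear combination of the stored vectors, and retains $d$ linear combinations of those vectors and the product. It \emph{delivers} $x_j$ if, at some stage, $x_j-x_0$ is a linear combination of the stored vectors. All coefficients may depend arbitrarily on $A$, $b$ and $\Omega$. For example, CG delivers its first $k$ iterates with $d=3$ and $t=k$.

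\begin{proposition}\label{prop:memory}
Suppose that $\dim\K_{k+1}=k+1$ and that $\Omega$ is a Gaussian sketch with $\ell\ge k+1$. Almost surely, every scheme that delivers all the ROPM iterates $x_1,\dots,x_k$ satisfies
\[
d\,(2t+k)\ge k(k+1)/2 .
\]
\end{proposition}

\begin{proof}
The Gram matrix of $\Omega r_0,\dots,\Omega A^kr_0$ has a Wishart density. Write it as $Y^{-t}\Delta Y^{-1}$, with $Y$ unit upper triangular and $\Delta$ diagonal. This factorization is a diffeomorphism, so the free entries of $Y$ have a joint density. They are the coefficients of the monic polynomials $f_j$ of degree $j$ such that $\Omega f_j(A)r_0\perp\Omega\K_j$.

Almost surely $f_j(0)\ne0$, and then $r_j=f_j(A)r_0/f_j(0)$. The map $f_j\mapsto x_j$ is a diffeomorphism onto an open subset of $x_0+\K_j$. So $(x_1,\dots,x_k)$ has a density on an affine space of dimension $k(k+1)/2$.

Now count the parameters of a scheme. The input of a product takes $d$ parameters. The $d$ retained coefficient vectors lie in a hyperplane of $\R^{d+1}$, and we may retain a basis of that hyperplane instead. A hyperplane is a graph over some $d$ coordinates, so this takes $d$ more parameters and a discrete choice. Each delivered iterate takes $d$ parameters.

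The deliverable sequences thus lie in finitely many polynomial images of $\R^{d(2t+k)}$. If $d(2t+k)<k(k+1)/2$, these images meet the affine space in a null set. There are only countably many pairs $(d,t)$.
\end{proof}

With one product per step, at least $(k+1)/6$ vectors are needed. The proposition concerns the whole sequence: the last iterate alone can be obtained with little storage in two passes~\cite{GS}.

\subsection{CG with sketched inner products}

We therefore drop the sketched Petrov--Galerkin condition and consider Algorithm~\ref{alg:rcg}.

\begin{algorithm}[ht]
\caption{CG with estimated inner products}\label{alg:rcg}
\KwInput{an SPD matrix $A$, vectors $b$ and $x_0$, an integer $k$}
\KwOutput{$x_k$}
$r_0\gets b-Ax_0$, \ $p_0\gets r_0$, \ $\rho_0\gets$ an estimate of $\|r_0\|^2$\\
\For{$j=0,\dots,k-1$}{
$\pi_j\gets$ an estimate of $\ip{p_j}{Ap_j}$\\
$\gamma_j\gets\rho_j/\pi_j$, \ $x_{j+1}\gets x_j+\gamma_jp_j$, \ $r_{j+1}\gets r_j-\gamma_jAp_j$\\
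$\rho_{j+1}\gets$ an estimate of $\|r_{j+1}\|^2$ \ (stop if $r_{j+1}=0$)\\
$p_{j+1}\gets r_{j+1}+(\rho_{j+1}/\rho_j)p_j$
}
\end{algorithm}

The algorithm arCG of~\cite{TGB}, with the usual sign of the step length, takes $\rho_j=\|\Omega r_j\|^2$ and $\pi_j=\ip{\Omega p_j}{\Omega Ap_j}$ for one fixed $\Omega$. When $A=B^tB$, we call \emph{split sketched CG} the choice
\begin{equation}\label{eq:split}
\rho_j=\|\Omega_jr_j\|^2,\qquad\pi_j=\|\Theta_jBp_j\|^2,
\end{equation}
where all $\Omega_j,\Theta_j$ are independent Gaussian sketches with $\ell$ rows. Splitting the sketch in this way was considered in~\cite{TGB} for the Petrov--Galerkin condition, where it requires the unknown vector $Bx$. Here it does not.

Like arCG, the method needs one synchronization per step, because $\Omega_{j+1}r_j$, $\Omega_{j+1}Ap_j$ and $\Theta_jBp_j$ can be reduced together. Deterministic variants with one synchronization also exist~\cite{ChG}, and we make no claim about running times.

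\begin{theorem}\label{thm:sketch}
Let $A$ be SPD, $k\ge1$, $\eta,\delta\in(0,\frac12]$, and $\ell_*=k\eta^{-2}\log(2k/\delta)$. Suppose that each of $\rho_0,\pi_0,\rho_1,\dots$ is an unbiased $\epsilon$-estimate of the quantity it replaces, given the earlier ones, and that $\epsilon^2\le c/\ell_*$. Then, with probability at least $1-\delta$, Algorithm~\ref{alg:rcg} is $\eta$-exact and satisfies~\eqref{eq:minimax}. This holds in particular for:
\begin{enumerate}
\item[(i)] split sketched CG with $\ell\ge C\ell_*$, and also its variant with exact $\pi_j$, which needs no factor $B$;
\item[(ii)] $\rho_j=\|\Omega_jr_j\|^2$ and $\pi_j=\ip{\Theta_jp_j}{\Theta_jAp_j}$, with independent Gaussian sketches and $\ell\ge C\kappa\ell_*$;
\item[(iii)] exact inner products that are stochastically rounded to $\frac12\log_2\ell_*+C$ significant bits, with unbounded exponent range.
\end{enumerate}
\end{theorem}

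\begin{proof}
Write $\rho_j=(1+X_{2j})\|r_j\|^2$ and $\pi_j=(1+X_{2j+1})\ip{p_j}{Ap_j}$, and put $\xi_m=(1+X_m)^{-1}-1$. With $s_j=p_j/\rho_j$, the algorithm becomes
\begin{equation}\label{eq:scalar}
s_j=s_{j-1}+(1+\xi_{2j})\frac{r_j}{\|r_j\|^2},\qquad
x_{j+1}=x_j+(1+\xi_{2j+1})\frac{s_j}{\|s_j\|_A^2}.
\end{equation}
This is~\eqref{eq:pcg} with $e_m=\xi_my_m/\|y_m\|$.

Replace $\xi_m$ by $0$ from the first index with $|X_m|>\frac12$ onwards. This changes the run with probability at most $4ke^{-1/(4\epsilon^2)}\le\delta/2$. Up to and including that index, the modified errors satisfy $|\xi_m|\le\min(1,2|X_m|)$ and $|\xi_m+X_m|\le2X_m^2$. The hypotheses of Theorem~\ref{thm:main}(b) on the errors therefore hold with $\beta=2\epsilon^2$ and with $4\epsilon$ in place of $\epsilon$.

It remains to remove $n$. In~\eqref{eq:scalar}, $r_j$ and $s_j$ are polynomials in $A$ of degree at most $j$, applied to $r_0$. By induction, these polynomials and all the norms in Definition~\ref{def:exact} are determined by the $\xi_m$ and by the spectral moments of orders $-1,\dots,2k$. By Lemma~\ref{lem:moments}, we may replace $(A,r_0)$ by a fixed problem of order at most $2k+2$, with spectrum in $\Lambda(A)$, driven by the same $\xi_m$. Theorem~\ref{thm:main}(b) applies to it with failure probability $\delta/2$.

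Cases (i) and (ii) follow from~\eqref{eq:gauss}. In case (iii), rounding to $t$ bits is unbiased and gives $|X_m|\le2^{1-t}$, so we may take $\epsilon=2^{2-t}$.
\end{proof}

With $\eta=\frac12$, the Chebyshev polynomial in~\eqref{eq:minimax} gives the accelerated rate
\[
\|x-x_k\|_A\le2\sqrt3\,e^{-2k/\sqrt{3\kappa}}\,\|x-x_0\|_A .
\]
The bound also captures clustering. Consider the spectra on which arCG fails in~\cite{TGB}: two clusters of relative radius $\frac14$, centered at $1$ and at $\lambda_*\ge2$. Take $\eta=\frac15$. The polynomial $(1-\lambda)(1-\lambda/\lambda_*)^{\lceil\log_2(3\lambda_*)\rceil}$ is at most $\frac12$ in modulus on $\Lambda_\eta(A)$. Split sketched CG thus reaches a relative error $\mathrm{tol}\le\frac12$ in $k=O(\log\lambda_*\cdot\log(1/\mathrm{tol}))$ steps, with a sampling size $O(k\log(2k/\delta))$.

For arCG itself, the deterministic part of Theorem~\ref{thm:main} applies.

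\begin{corollary}\label{cor:arcg}
Let $0<\eta\le\frac12$, and let $\Omega$ be an $\epsilon$-embedding of $\K_{k+1}$ with $\epsilon\le c\eta/(k\sqrt\kappa)$. Then the first $k$ steps of arCG are $\eta$-exact and satisfy~\eqref{eq:minimax}.
\end{corollary}

\begin{proof}
For $j<k$, the vectors $r_j,p_j,Ap_j$ lie in $\K_{k+1}$. Hence $|X_{2j}|\le\epsilon$ and $|X_{2j+1}|\le\epsilon\chi_j$, where
\[
1\le\chi_j=\frac{\|p_j\|\|Ap_j\|}{\ip{p_j}{Ap_j}}\le\sqrt\kappa .
\]
So $\sum_m|\xi_m|\le4\epsilon\sum_j\chi_j\le c_0\eta$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

The proof uses only the sum $\sum_j\chi_j$, which depends on the search directions and not just on $\kappa$. This agrees with the observation in~\cite{TGB} that $\kappa$ alone does not predict the behavior of arCG. The corollary does not cover a fixed sketch with $\ell=O(k)$, and we do not know whether its factor $k$ is needed.

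\section{Exactly solvable cases}\label{sec:examples}

\subsection{Split sketched CG}

For~\eqref{eq:split}, rotational invariance shows that the $\xi_m$ are independent copies of $\ell/S-1$, where $S$ is chi-squared with $\ell$ degrees of freedom. Their law does not depend on $A$ or $b$. Put $Z_m=\sum_{i\le m}(-1)^i\xi_i$. Induction on~\eqref{eq:scalar} gives
\begin{equation}\label{eq:walk}
\ip{r_j}{s_j}=1+Z_{2j},\qquad\ip{r_{j+1}}{s_j}=Z_{2j+1}.
\end{equation}
In particular, the run almost surely neither terminates nor breaks down. The local orthogonality on which the error estimates of~\cite{ST,TGB} rest thus performs a random walk. This shows that $\ell\approx k$ is the critical scale for every system.

\begin{proposition}\label{prop:law}
Let $k,\ell\to\infty$ with $\ell/k\to t\in(0,\infty)$. The probability that the energy error of split sketched CG increases in one of the first $k$ steps does not depend on the system. It tends to $2\Phi(-\sqrt t/4)$, where $\Phi$ is the standard normal distribution function.
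\end{proposition}

\begin{proof}
By~\eqref{eq:scalar} and~\eqref{eq:walk},
\[
\|x-x_j\|_A^2-\|x-x_{j+1}\|_A^2=\frac{1+\xi_{2j+1}}{\|s_j\|_A^2}\,(1+Z_{2j}+Z_{2j+1}).
\]
The error therefore increases exactly when $Z_{2j}+Z_{2j+1}<-1$. The walk $(Z_{2j+1})_j$ has symmetric steps of variance $(4+o(1))/\ell$ and fourth moment $O(\ell^{-2})$. Also, $\max_m|\xi_m|\to0$ in probability. By the invariance principle, the probability tends to that of a standard Brownian motion reaching $-\frac12$ before time $4/t$. The reflection principle gives the stated value.
\end{proof}

The dependence on $\eta$ is already sharp for the identity matrix.

\begin{proposition}\label{prop:lower}
Let $A=B=I$ and $\ell\ge10$. With probability at least $\frac34$, split sketched CG satisfies
\[
\|x-x_k\|\ge\big(c\min(1,\sqrt{k/\ell})\big)^k\,\|x-x_0\| .
\]
Consequently, if $\eta$ is below an absolute constant and~\eqref{eq:minimax} holds at $j=k$ with probability at least $\frac12$, then $\ell\ge ck/\eta^2$.
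\end{proposition}

\begin{proof}
All $r_j$ and $s_j$ are multiples of $r_0$, so~\eqref{eq:walk} gives
\begin{equation}\label{eq:product}
\frac{\|r_k\|}{\|r_0\|}=\prod_{j<k}\frac{|Z_{2j+1}|}{|1+Z_{2j}|}.
\end{equation}
We have $\E\xi_m^2\le C/\ell$, and by Stirling's formula the density of $\xi_m$ is at most $C\sqrt\ell$. If independent real variables have densities bounded by $a$, then their linear combination with a unit coefficient vector has density at most $\sqrt2\,a$~\cite{RV}. So $Z_{2j+1}$ has density at most $C\sqrt{\ell/(j+1)}$.

Put $a_*=\max(1,\sqrt{k/\ell})$. Then $\E|1+Z_{2j}|\le Ca_*$, and the variable
\[
Y=\sum_{j<k}\Big(\log^+\frac{\sqrt{(j+1)/\ell}}{|Z_{2j+1}|}+\log^+\frac{|1+Z_{2j}|}{a_*}\Big)
\]
has mean at most $Ck$. The product~\eqref{eq:product} is at least $e^{-Y}(k!/\ell^k)^{1/2}a_*^{-k}$. Markov's inequality and $k!\ge(k/e)^k$ give the first claim.

For the second claim, take $f=(1-\lambda)^k$ in~\eqref{eq:minimax}. It bounds the same product by $\sqrt3\,\eta^k$, and the two events intersect.
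\end{proof}

Exact CG solves this system in one step, so the enlargement of the spectrum in~\eqref{eq:minimax} cannot be avoided. Formula~\eqref{eq:product} also shows why unbiasedness matters. The deterministic errors $\xi_m=(-1)^m\epsilon$, with $k\epsilon\le\frac12$, make the product at least $(ck\epsilon)^k$, which forces $\eta\ge ck\epsilon$.

\subsection{Unsplit sketches}

Finally, the factor $\kappa$ in Theorem~\ref{thm:sketch}(ii) cannot be removed.

\begin{proposition}\label{prop:kappa}
Let $\ell=\kappa\ge4$, $A=\mathrm{diag}(1,\kappa)$ and $r_0=(1,\kappa^{-1/2})^t$. For arCG with a Gaussian sketch, and for the method of Theorem~\ref{thm:sketch}(ii), we have $\|x-x_1\|_A>2\|x-x_0\|_A$ with probability at least $c$.
\end{proposition}

\begin{proof}
We have $\ip{r_0}{Ar_0}=2$ and $|\det[r_0,Ar_0]|=\sqrt\kappa-1/\sqrt\kappa$. Splitting $Ar_0$ into its components parallel and orthogonal to $r_0$ gives
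\[
\pi_0=2Y+(1-1/\kappa)\sqrt Y\,g,
\]
where $\ell Y$ is chi-squared with $\ell$ degrees of freedom and $g$ is an independent standard normal variable. With probability at least $c$ we have $\frac12\le Y\le2$, $\rho_0\ge\frac12$ and $-\frac12\le\pi_0<0$. On this event $\gamma_0\le-1$, and so
\[
\|x-x_1\|_A^2=\|x-x_0\|_A^2-2\gamma_0\|r_0\|^2+2\gamma_0^2\ge\|x-x_0\|_A^2+4 .
\]
The claim follows because $\|x-x_0\|_A^2=1+\kappa^{-2}<\frac43$.
\end{proof}

\end{document}
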